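\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\hb}{\hat{\boldsymbol\beta}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{\bf Oracle Estimation without Identifiability via a Variable-Coefficient $\ell_1$ Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Overparameterized models are natural candidates for sparse estimation, but they are rarely identifiable.
The $\ell_1$ penalty with learned weights is known to have a local optimum with the oracle property, provided that the model is identifiable and its Fisher information is nonsingular.
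In this article, we remove both assumptions and treat every global optimum over a compact box.
Suppose that the log-likelihood has $k\geq2$ derivatives, with suitable moments, and that $r$ nonzero parameters are needed to represent the true distribution.
We show that a penalty strength $\tau=n^\kappa$ selects a sparsest representation whenever $\kappa>\frac12+\frac{r}{2k}$, and that this exponent cannot be lowered.
For infinitely smooth models, including overparameterized neural networks, every $\kappa>\frac12$ therefore works.
Oracle efficiency follows as soon as the sparsest representation is unique and its own submodel is regular.
The main tool is a sharp bound on the likelihood ratio in singular models of finite smoothness.
\end{abstract}

\section{Introduction}

\noindent\textbf{Basic Inferential Problem:}
Let $L(\bb)$ be the log-likelihood of $n$ i.i.d.\ observations, with $\bb\in\mathbb{R}^P$ and $P$ fixed.
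\citet{W22} estimate $\bb$ together with one $\ell_1$ weight per coordinate by solving
\begin{equation}\label{eq:problem}
\min_{\bb,\,\boldsymbol\lambda>\mathbf 0}\; -L(\bb)+\sum_{p=1}^P\big[\tau_n\lambda_p|\beta_p|-\log\lambda_p-\log p_\lambda(\lambda_p)\big]\,,
\end{equation}
where $p_\lambda$ is a hyperprior density.
Their statistical guarantee, Theorem 3 of that article, says that for $\tau_n=n\tau_0$ some local minimizer has the oracle property of \citet{FL01}.
That is, it finds the true zeros and estimates the other coordinates as efficiently as if those zeros were known.
The theorem requires an identifiable model whose full Fisher information is positive definite.

Without identifiability, many vectors with different supports may generate the true distribution.
The natural target is then a \textit{sparsest representation}: a vector which generates it with the fewest nonzero entries.
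We ask when Problem \ref{eq:problem} finds one.

\medskip
\noindent\textbf{Existing Approaches and Limitations:}
\citet{W24} develop Problem \ref{eq:problem} further, allowing structured hyperpriors, and again obtain the oracle property for regular likelihoods.
An exponential hyperprior gives the log-sum penalty of \citet{CWB08}, and Gamma hyperpriors give the estimators of \citet{ADL13}.
Oracle results for global or computable solutions under concave penalties are available in high dimension \citep{ZZ12,FXZ14,LW17}.
They rest on restricted eigenvalue or curvature conditions, which identify the sparse parameter.
Recent results on global minimizers under logarithmic penalties concern linear regression \citep{GGG26,Y26}.

The closest work on unidentified models is that of \citet{YY24}.
They use Bridge and adaptive Lasso penalties to stabilize the estimator near a parsimonious true value, and prove selection consistency and oracle properties there.
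\citet{DH20} prove that the adaptive group Lasso selects the right inputs of an analytic neural network.
Problem \ref{eq:problem} poses a different difficulty, because its penalty is very light.
When $\tau_n\asymp n$, a spurious coefficient of size $n^{-1/2}$ costs only $\frac12\log n$.
A covering argument bounds the likelihood gained by overfitting by a multiple of $P\log n$, which is enough for heavier penalties but not for this one.

Better bounds on the likelihood ratio are known under additional structure.
It is bounded in probability when the normalized scores form a Donsker class \citep{LS03}, and in real analytic models with compact parameter sets \citep{Wat09}, in each case under further regularity conditions.
Such control underlies the consistency of BIC for mixtures \citep{K00,GvH13}.
For networks with unbounded weights, the log-likelihood ratio can be of order $\log n$ \citep{F03}.
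We are not aware of an earlier sharp bound under finite smoothness alone.

\medskip
\noindent\textbf{Scientific Motivation:}
An advantage of Problem \ref{eq:problem} is that the same proximal algorithm applies to any smooth likelihood.
The likelihoods that most need pruning include networks with spare units, mixtures with spare components, and regressions with redundant predictors.
In all of them, the redundancy that calls for a penalty also makes the Fisher information singular.

\medskip
\noindent\textbf{Brief Outline of Contributions:}
Section \ref{sec:main} first bounds the log-likelihood ratio of a model with $k$ derivatives by $(\frac{P}{2k}+o_p(1))\log n$, and gives a finer bound near each true value (Theorem \ref{thm:lr}).
It then proves our main result, Theorem \ref{thm:oracle}, which contains Theorem 3 of \citet{W22} as a special case.
The new theorem needs neither identifiability nor a nonsingular information matrix, applies to every global minimizer, and allows more hyperpriors and more sequences $\tau_n$.
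Section \ref{sec:sharp} shows that its requirement on the growth exponent of $\tau_n$ is sharp.
Section \ref{sec:disc} describes what remains open.

\section{Coefficient-Specific $\lambda_p$ in Singular Models}\label{sec:main}

We first reduce Problem \ref{eq:problem} to a problem in $\bb$ alone, then bound what overfitting can gain, and finally compare that gain with the penalty.
Each statement is followed by the idea of its proof, and the Supplementary Material below contains the complete arguments.

\subsection{Background: Representations and the Profiled Penalty}

Let $\B\subset\mathbb{R}^P$ be a product of nondegenerate compact intervals.
Zero may be an endpoint, as it is for a mixture weight.
Let $f(\y;\bb)$, $\bb\in\B$, be positive probability densities with respect to a common measure, and write $\ell=\log f$ and $L(\bb)=\sum_{i=1}^n\ell(\y_i;\bb)$.
The data are i.i.d.\ from a density $f_0$ in this family, and expectations are taken under $f_0$.
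Define
\[
\F=\{\vb\in\B: f(\cdot\,;\vb)=f_0\text{ a.e.}\},\qquad r=\min_{\vb\in\F}\|\vb\|_0,\qquad \F_0=\{\vb\in\F:\|\vb\|_0=r\}.
\]
Thus $\F_0$ is the set of sparsest representations.
Fix $\bb_0\in\F_0$ and put
\[
R_n(\bb)=L(\bb)-L(\bb_0),\qquad R_n^*=\sup_{\bb\in\B}R_n(\bb),\qquad M_j(\y)=\sup_{\bb\in\B}\|\nabla^j\ell(\y;\bb)\|.
\]
Conditions (H) and (S) below are assumed throughout.
Condition (S$_k$), for an integer $k\geq2$, is assumed only where stated.
\begin{description}
\item[(H)] $p_\lambda$ is continuous on $[0,\infty)$, $p_\lambda(0)>0$, and $\lambda p_\lambda(\lambda)\to0$ as $\lambda\to\infty$.
\item[(S)] $\ell(\y;\cdot)$ is $C^2$ on $\B$, and $\E[M_1+M_2]<\infty$.
\item[(S$_k$)] $\ell(\y;\cdot)$ is $C^k$ on $\B$, $\E M_1^{2k}<\infty$, and $\E M_j^2<\infty$ for $2\leq j\leq k$.
\end{description}
Condition (H) covers the Half-Cauchy and exponential hyperpriors.
It also covers the Half-Gaussian, which the assumptions of \citet{W22} exclude.

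Following those authors, we profile out the weights.
For $x\geq0$, let
\[
G(x)=\min_{\lambda>0}\big[\lambda x-\log(\lambda p_\lambda(\lambda))\big]-\min_{\lambda>0}\big[-\log(\lambda p_\lambda(\lambda))\big].
\]
Solving Problem \ref{eq:problem} over $\B$ then amounts to minimizing
\[
Q(\bb)=-L(\bb)+\sum_{p=1}^PG(\tau_n|\beta_p|).
\]
We write $\hb$ for any global minimizer of $Q$ over $\B$.

\begin{lemma}\label{lem:pen}
The function $G$ is continuous, concave and nondecreasing, and $G(x)-\log x$ has a finite limit $c_\infty$ as $x\to\infty$.
For some constants $c,C>0$ and all $x\geq0$,
\[
c\min(x,1)\leq G(x)\leq Cx,\qquad |G(x)-\log^+x|\leq C .
\]
\end{lemma}
\begin{proof}[Outline]
$G$ is a minimum of affine functions, and for large $x$ the optimal $\lambda$ is close to $1/x$.
\end{proof}

\subsection{The Likelihood Ratio of a Smooth Model}

For $\vb\in\F$, let $S(\vb)$ be its support and $s(\vb)=|S(\vb)|$.
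Let $I(\vb)$ be the Fisher information of the active coordinates, and let $d(\vb)$ count the active directions that it misses:
\[
I(\vb)=\E\big[\nabla_{S(\vb)}\ell(\y;\vb)\,\nabla_{S(\vb)}\ell(\y;\vb)^\top\big],\qquad d(\vb)=s(\vb)-\operatorname{rank}I(\vb).
\]

\begin{theorem}\label{thm:lr}
Assume (S$_k$) and let $\delta_n=n^{-1/(2k)}$.
Every $\vb\in\F$ has a neighborhood $U$ in $\B$ such that
\begin{equation}\label{eq:local}
\sup_{\bb\in U}\Big[R_n(\bb)-\sum_{p\notin S(\vb)}\log^+\frac{|\beta_p|}{\delta_n}\Big]\leq\Big(\frac{d(\vb)}{2k}+o_p(1)\Big)\log n .
\end{equation}
In particular, $R_n^*\leq(\frac{P}{2k}+o_p(1))\log n$.
\end{theorem}
\begin{proof}[Outline]
On a cube of side $\delta_n$, the log-densities lie within $O(n^{-1/2})$ of an affine space of bounded dimension.
Each cube therefore offers only $o(\log n)$ of overfitting, and the leading term is the logarithm of a weighted count of the cubes that come close to $f_0$.
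\end{proof}

Replacing a $C^k$ map by Taylor polynomials on small cubes, at an entropy cost proportional to dimension over $k$, is an idea we borrow from \citet{Yom87}.
Weighted union bounds over finite-dimensional spaces are used as in \citet{BBM99}, and the Hellinger localization is the standard one \citep{WS95}.

\begin{remark}
If (S$_k$) holds for every $k$, then $R_n^*=o_p(\log n)$, however singular the model is.
Hence BIC, applied to the coordinate submodels of any such model, selects a sparsest representation with probability tending to one.
Submodels which miss $\F$ lose order $n$ in likelihood, while each extra coordinate costs $\frac12\log n$.
\end{remark}

\subsection{Oracle Properties for Penalized Likelihood}

A very small coefficient carries almost no penalty, so a bound on $R_n$ cannot exclude it directly.
The next lemma shows that minimizers have no such coefficients.

\begin{lemma}\label{lem:gap}
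Let $\log^+\tau_n=o(n)$. Then $\operatorname{dist}(\hb,\F)\to0$ in probability.
Moreover, there are constants $c_1,C_1>0$ such that, with probability tending to one, every $\hb$ satisfies the following:
\begin{enumerate}
\item At least $r$ of its coordinates exceed $c_1$ in absolute value.
\item If $\tau_n\geq C_1\sqrt{n(1+R_n^*)}$, then each of its nonzero coordinates is at least $c_1/\sqrt{n(1+R_n^*)}$ in absolute value.
\end{enumerate}
\end{lemma}
\begin{proof}[Outline]
Since $L(\hb)$ is within $R_n^*+O(1)$ of the maximum of $L$, the slope of $L$ there cannot offset the slope of the penalty near zero.
\end{proof}

Under (S$_k$), define the \textit{critical exponent} $\kappa^*=\max_{\vb\in\F}\kappa(\vb)$, where
\[
\kappa(\vb)=\begin{cases}\dfrac12+\dfrac{d(\vb)}{2k}& s(\vb)=r,\\[2ex] \dfrac{d(\vb)}{2k\,(s(\vb)-r)}& s(\vb)>r.\end{cases}
\]
Because $d(\vb)\leq s(\vb)$, and $s/(s-r)\leq r+1$ for integers $s>r$, every model has
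\begin{equation}\label{eq:universal}
\frac12\leq\kappa^*\leq\frac12+\frac{r}{2k}.
\end{equation}
Call $\vb\in\F_0$ \textit{regular} if its nonzero coordinates are interior to their intervals and $I(\vb)$ is finite, positive definite and equal to $-\E\nabla^2_{S(\vb)}\ell(\y;\vb)$.
This concerns only the $r$-dimensional submodel that an oracle would fit.

\begin{theorem}\label{thm:oracle}
Let $\log\tau_n=o(n)$, and assume one of the following:
\begin{enumerate}
\item[(a)] (S$_k$) holds for some $k\geq2$, and $\liminf_n\log\tau_n/\log n>\kappa^*$.
\item[(b)] $R_n^*=O_p(1)$ and $\tau_n/\sqrt n\to\infty$.
\end{enumerate}
Then:
\begin{enumerate}
\item With probability tending to one, every $\hb$ has exactly $r$ nonzero coordinates, and its support is that of a sparsest representation. Also, $\operatorname{dist}(\hb,\F_0)\to0$ in probability.
\item If $\F_0=\{\bb_0\}$, then $L(\hb)$ is within $o_p(1)$ of the maximum of $L$ over the vectors in $\B$ supported on $S(\bb_0)$.
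\item If every point of $\F_0$ is regular, then $\F_0=\{\vb^1,\ldots,\vb^m\}$ is finite. Put $S_j=S(\vb^j)$, $I_j=I(\vb^j)$, and
\[
\mathbf Z_j=\frac{1}{\sqrt n}\nabla_{S_j}L(\vb^j),\qquad W_j=\frac12\mathbf Z_j^\top I_j^{-1}\mathbf Z_j-\sum_{p\in S_j}\log|b^j_p| .
\]
If $\vb^J$ is the point of $\F_0$ nearest to $\hb$, then
\[
\sqrt n\,(\hb-\vb^J)_{S_J}=I_J^{-1}\mathbf Z_J+o_p(1),\qquad W_J=\max_jW_j+o_p(1).
\]
In particular, if $m=1$, then $\sqrt n(\hb-\bb_0)_{S(\bb_0)}\overset{d}{\to}\mathrm N(\mathbf 0,I(\bb_0)^{-1})$.
\end{enumerate}
\end{theorem}
\begin{proof}[Outline]
By Lemma \ref{lem:gap}, each spurious coordinate costs at least about $\log(\tau_n/\sqrt n)$.
Theorem \ref{thm:lr} shows that the likelihood cannot repay this.
On the selected support, the penalty is asymptotically constant near each point of $\F_0$.
\end{proof}

\begin{remark}\label{rm:source}
Theorem 3 of \citet{W22} is a special case of (b).
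Their hyperprior is decreasing with a bounded logarithmic derivative, which implies (H).
Take $\B$ to be a small box centered at $\bb_0$.
Their likelihood conditions give (S), $\F=\{\bb_0\}$, and regularity of $\bb_0$.
They also make the eigenvalues of $-\nabla^2L$ at least $cn$ throughout $\B$ with probability tending to one, so that $R_n^*\leq\|\nabla L(\bb_0)\|^2/(2cn)=O_p(1)$.
Being consistent, $\hb$ is interior to $\B$ with probability tending to one, and is then the local minimizer they describe.
\end{remark}

\begin{remark}
By Equation \ref{eq:universal}, the choice $\tau_n=n\tau_0$ works for every model satisfying (S$_k$) with $k>r$.
If (S$_k$) holds for all $k$, then $\tau_n=\tau_0n^\kappa$ works for every $\kappa>\frac12$.
An example is regression with Gaussian noise on a neural network of any fixed architecture, with bounded inputs and $C^\infty$ activations, since each $M_j$ then grows at most linearly in the response.
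The estimator prunes such a network to the fewest nonzero weights with which a vector in $\B$ reproduces the regression function.
Another example is a Gaussian location mixture with stick-breaking weights, for which $M_j(\y)\leq C_je^{C_j\|\y\|}$.
\end{remark}

\begin{remark}
Part 3 also says how ties between sparsest representations are broken: by the sample fit, corrected in favor of a small product of the nonzero magnitudes.
Suppose the $\vb^j$ are images of one another under signed permutations that preserve the likelihood, such as relabelings of hidden units.
The vectors $I_j^{-1}\mathbf Z_j$ are then related by the same maps, so the normal limit holds after relabeling $\hb$.
\end{remark}

\section{The Necessary Penalty Strength}\label{sec:sharp}

In regular models, the number of derivatives has no bearing on how $\tau_n$ should be chosen.
In singular models it does, even when the true parameter is identified.

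\begin{theorem}\label{thm:sharp}
For all integers $k\geq2$ and $0\leq d\leq r$, there is a model with $P=r+1$ that has the following properties:
\begin{enumerate}
\item (S$_k$) holds with bounded $M_1,\ldots,M_k$. Moreover $\F=\{\bb_0\}$, $\|\bb_0\|_0=r$ and $d(\bb_0)=d$, so that $\kappa^*=\frac12+\frac{d}{2k}$.
\item For any hyperprior satisfying (H) and any $\tau_n>0$ with $\limsup_n\log\tau_n/\log n<\kappa^*$, every $\hb$ has $r+1$ nonzero coordinates with probability tending to one.
\end{enumerate}
Also, for every $P$ and $k$, the constant $\frac{P}{2k}$ in Theorem \ref{thm:lr} is attained by some model.
\end{theorem}
\begin{proof}[Outline]
Along the $d$ uninformative directions we place about $n^{d/(2k)}$ small bumps, each of which fits an independent source of noise.
The model is arranged so that a bump is profitable only when a spurious coefficient of size $n^{-1/2+o(1)}$ is switched on.
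\end{proof}

\begin{remark}
Taking $d=r$ shows that $\frac12+\frac{r}{2k}$ is the exact exponent for a guarantee covering all models that satisfy (S$_k$).
For $\tau_n=n\tau_0$, selection is always consistent if $k>r$, and can fail with probability tending to one if $k<r$.
\end{remark}

\section{Discussion and Future Work}\label{sec:disc}

We have shown that the variable-coefficient $\ell_1$ penalty finds a sparsest representation in smooth singular models, and estimates it as well as an oracle would.
Singularity raises the required exponent of $\tau_n$ by at most $r/(2k)$, an amount which is attained and which vanishes for infinitely smooth models.

Several questions remain.
We have not treated the boundary case $\log\tau_n/\log n\to\kappa^*$, nor shown that the second case in the definition of $\kappa(\vb)$ is sharp.
Our results concern global minimizers, and do not say that a proximal gradient method reaches one.
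They also keep $P$ fixed and the model correctly specified.
Finally, the variational Sparse Bayesian Lasso of \citet{W22} adds entropy terms of order $\log n$ to the cost, so its critical exponent may well be different.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Extended Proofs for Section 2}

The letters $c,C$ denote positive constants which do not depend on $n$ and may change between appearances.
We abbreviate ``with probability tending to one'' as w.h.p., using outer probability where needed.
We use two standard facts.

\textit{Uniform law of large numbers} \citep[Example 19.8]{vdV98}.
If $g(\y;\cdot)$ is continuous on $\B$ and $\E\sup_\B|g|<\infty$, then $n^{-1}\sum_ig(\y_i;\cdot)\to\E g(\y;\cdot)$ uniformly on $\B$, almost surely.

\textit{Bernstein's inequality.}
If $v_1,\ldots,v_n$ are independent and $|v_i|\leq a$, then for $x>0$,
\[
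\Prb\Big(\sum_i(v_i-\E v_i)>x\Big)\leq\exp\Big(-\frac{x^2}{2\sum_i\E v_i^2+4ax/3}\Big).
\]

Let $K(\bb)=\E[\ell(\y;\bb_0)-\ell(\y;\bb)]$ be the Kullback--Leibler divergence.
By (S) it is continuous, and it is nonnegative and vanishes exactly on $\F$.
Hence $\F$ and $\F_0=\F\cap\{\|\bb\|_0\leq r\}$ are compact.
The uniform law gives
\begin{equation}\label{eq:ulln}
\sup_{\bb\in\B}|R_n(\bb)/n+K(\bb)|\to0\quad\text{almost surely}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:pen}]
The function $\lambda p_\lambda(\lambda)$ is continuous, is not identically zero, and vanishes at $0$ and at $\infty$.
Both minima defining $G$ are therefore attained.
As a minimum of nondecreasing affine functions, $G$ is concave and nondecreasing, and $G(0)=0$.
Inserting a maximizer $\lambda^*$ of $\lambda p_\lambda(\lambda)$ gives $G(x)\leq\lambda^*x$, so $G$ is continuous at $0$ as well.
Substituting $u=\lambda x$,
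\[
xe^{-G(x)}\,\lambda^*p_\lambda(\lambda^*)=\max_{u>0}\,ue^{-u}p_\lambda(u/x)\longrightarrow p_\lambda(0)/e\qquad(x\to\infty),
\]
because $p_\lambda$ is bounded and continuous.
Thus $G(x)-\log x$ converges, and $G-\log^+$ is bounded.
Since $G$ is concave and unbounded with $G(0)=0$, we have $G(1)>0$ and $G(x)\geq G(1)\min(x,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lr}]
Fix $\vb\in\F$.
Write $S=S(\vb)$, $d=d(\vb)$, $\delta=\delta_n$, $f_{\bb}=f(\cdot\,;\bb)$ and $\ell_{\bb}=\ell(\cdot\,;\bb)$, and let $\|\cdot\|_2$ be the norm of $L^2(f_0)$.
Define
\[
h(\bb)^2=\int\big(\sqrt{f_{\bb}}-\sqrt{f_0}\big)^2,\qquad \omega(\bb)=\prod_{p\notin S}\frac{\delta}{\max(\delta,|\beta_p|)} .
\]
The quantity to be bounded in Equation \ref{eq:local} is $R_n+\log\omega$.

\medskip\noindent\textit{Step 1: Choice of $U$.}
Since $I(\vb)$ is positive semidefinite of rank $|S|-d$, it has a positive definite principal submatrix indexed by some $T\subset S$ with $|T|=|S|-d$.
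We claim that if $U$ is the intersection of $\B$ with a small enough cube centered at $\vb$, then for all $\bb,\bb'\in U$,
\begin{equation}\label{eq:pin}
\|\bb_T-\bb'_T\|\leq C\big(\|\bb_{T^c}-\bb'_{T^c}\|+h(\bb)+h(\bb')\big).
\end{equation}
This is trivial if $T$ is empty.
Otherwise let $\psi(\y)=\nabla_T\ell(\y;\vb)\mathbf 1\{M_1(\y)\leq a\}$ and
\[
\mu(\bb)=\int\psi f_{\bb}=\E\big[\psi\, e^{\ell_{\bb}-\ell_{\vb}}\big].
\]
The last integrand and its gradient in $\bb$ are bounded, so $\mu$ is $C^1$.
Its Jacobian with respect to $\bb_T$ at $\vb$ is $\E[\psi\psi^\top]$, which is invertible once the constant $a$ is large.
Integrating the Jacobian along segments in a small $U$ gives
\[
\|\mu(\bb)-\mu(\bb')\|\geq c\|\bb_T-\bb'_T\|-C\|\bb_{T^c}-\bb'_{T^c}\|.
\]
As $\psi$ is bounded, $\|\mu(\bb)-\mu(\vb)\|\leq C\int|f_{\bb}-f_0|\leq Ch(\bb)$.
This proves Equation \ref{eq:pin}.

\medskip\noindent\textit{Step 2: Reduction to a finite set.}
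Let $\N$ be an $n^{-2}$-net of $U$ with $O(n^{2P})$ points.
Moving to the nearest net point changes $R_n$ by at most $n^{-2}\sum_iM_1(\y_i)=o_p(1)$, and changes $\log\omega$ by $O(n^{-2}/\delta)=o(1)$.
Put $\epsilon^2=(4P+2)(\log n)/n$ and $\N'=\{\bb\in\N:h(\bb)\leq\epsilon\}$.
Since
\[
\Prb(R_n(\bb)\geq0)\leq\E e^{R_n(\bb)/2}=\big(1-h(\bb)^2/2\big)^n\leq e^{-nh(\bb)^2/2},
\]
a union bound shows that w.h.p.\ $R_n<0$ on $\N\setminus\N'$.
As $\omega\leq1$, it remains to treat $\N'$.

\medskip\noindent\textit{Step 3: Counting cubes.}
Partition $\mathbb{R}^P$ into a grid of cubes of side $\delta$, and call a cube \textit{occupied} if it meets $\N'$.
Within a cube, $\omega$ varies by a factor of at most $2^P$.
For large $n$ we have $\epsilon\leq\delta$.
By Equation \ref{eq:pin}, only $O(1)$ occupied cubes can then share a given projection onto the coordinates in $T^c$.
Each of the $d$ coordinates in $S\setminus T$ ranges over $O(1/\delta)$ grid intervals.
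For $p\notin S$, the suprema of $\delta/\max(\delta,|\beta_p|)$ over its $O(1/\delta)$ grid intervals sum to $O(\log n)$, by comparison with the harmonic series.
Therefore
\begin{equation}\label{eq:count}
\sum_{\text{occupied cubes}}\ \sup_{\text{cube}}\omega\leq C\,n^{d/(2k)}(\log n)^P .
\end{equation}

\medskip\noindent\textit{Step 4: Truncation.}
Since $\E M_1^{2k}<\infty$, we have $n\Prb(M_1>\eta/\delta)\to0$ for each fixed $\eta>0$, and hence also along some sequence $\eta_n\to0$.
Let $A=\{\y:M_1(\y)\leq\eta_n/\delta\}$, so that w.h.p.\ all observations lie in $A$.
Put $u_{\bb}=(\ell_{\bb}-\ell_{\vb})\mathbf 1_A$.

Take $\bb,\bb'\in\N'$ in the same cube, and let $v=u_{\bb}-u_{\bb'}$.
Then $|v|\leq\sqrt P\,\eta_n$, which is at most $1$ for large $n$.
On $A$ we have $\sqrt{f_{\bb}}=e^{v/2}\sqrt{f_{\bb'}}$, and $|v|\leq3|e^{v/2}-1|$ when $|v|\leq1$.
Off $A$ we have $v=0$.
So, pointwise,
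\begin{align*}
|v|\sqrt{f_0}&\leq|v|\sqrt{f_{\bb'}}+\big|\sqrt{f_0}-\sqrt{f_{\bb'}}\big|\\
&\leq3\big|\sqrt{f_{\bb}}-\sqrt{f_{\bb'}}\big|+\big|\sqrt{f_0}-\sqrt{f_{\bb'}}\big| .
\end{align*}
It follows that $\|u_{\bb}-u_{\bb'}\|_2\leq7\epsilon$.

\medskip\noindent\textit{Step 5: Splitting each cube into few classes.}
Fix a point $\bb'\in\N'$ in an occupied cube.
Let $V\subset L^2(f_0)$ be spanned by the partial derivatives of $\ell$ at $\bb'$ of orders $1,\ldots,k-1$, each multiplied by $\mathbf 1_A$.
Its dimension is at most a constant $D=D(P,k)$.
For $\bb\in\N'$ in the same cube, Taylor's theorem writes $u_{\bb}-u_{\bb'}$ as an element of $V$ plus a remainder bounded by $CM_k\delta^k$.
This remainder has norm at most $Cn^{-1/2}$.

By Step 4, the elements of $V$ so obtained lie in a ball of radius $C\epsilon$.
That ball can be covered by $(C\epsilon\sqrt n)^D=O((\log n)^{D/2})$ balls of radius $n^{-1/2}$.
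We may thus split the points of $\N'$ in the cube into $O((\log n)^{D/2})$ classes, such that the functions $u_{\bb}$ in each class are within $Cn^{-1/2}$ of one another in $L^2(f_0)$.
The constants are the same for all cubes.
In each class, choose a representative which maximizes $\E u_{\bb}$.
The set $\mathcal R$ of representatives is not random.

\medskip\noindent\textit{Step 6: Two union bounds.}
Since $\E e^{R_n(\bb)}=1$, the sum $\sum_{\mathcal R}\omega e^{R_n}$ has mean $\sum_{\mathcal R}\omega$.
By Equation \ref{eq:count} and Step 5, this mean is at most $Cn^{d/(2k)}(\log n)^{P+D/2}$.
Markov's inequality gives
\[
\max_{\mathcal R}\,(R_n+\log\omega)\leq\frac{d}{2k}\log n+O_p(\log\log n).
\]
Now let $\bb\in\N'$ have representative $\bar\bb$, and put $v=u_{\bb}-u_{\bar\bb}$.
Then $\E v\leq0$, $n\E v^2\leq C$ and $|v|\leq C\eta_n$.
For fixed $\gamma>0$, Bernstein's inequality yields
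\[
\Prb\Big(\sum_iv(\y_i)>\gamma\log n\Big)\leq\exp\Big(-\frac{\gamma^2\log^2n}{C+C\eta_n\gamma\log n}\Big).
\]
Because $\eta_n\to0$, this decays faster than every power of $n$, so we may sum it over $\N'$.
When all observations lie in $A$, we have $\sum_iv(\y_i)=R_n(\bb)-R_n(\bar\bb)$.
Also $\omega(\bb)\leq2^P\omega(\bar\bb)$.
As $\gamma$ is arbitrary, Equation \ref{eq:local} follows.

\medskip
For the last assertion, cover $\F$ by the relative interiors of finitely many such neighborhoods.
Outside their union, $R_n<0$ w.h.p.\ by Equation \ref{eq:ulln}.
Inside each one, the sum in Equation \ref{eq:local} is at most $\frac{P-|S|}{2k}\log n+C$, and $d\leq|S|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
The inequality $Q(\hb)\leq Q(\bb_0)$ and Lemma \ref{lem:pen} give
\begin{equation}\label{eq:basic}
R_n(\hb)\geq\sum_{p=1}^PG(\tau_n|\hat\beta_p|)-r\log^+\tau_n-C .
\end{equation}
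The right side is at least $-o(n)$.
By Equation \ref{eq:ulln}, $K(\hb)\to0$ uniformly over minimizers, so $\operatorname{dist}(\hb,\F)\to0$.
If $r\geq1$, the $r$th largest absolute coordinate is continuous and positive on the compact set $\F$, which proves 1.
Each of these $r$ coordinates contributes at least $\log^+\tau_n-C$ to Equation \ref{eq:basic}.
Hence $R_n(\hb)\geq-C$ w.h.p.

For 2, put $\sigma=\sqrt{(1+R_n^*)/n}$.
It tends to zero by Equation \ref{eq:ulln}, and $\sigma\geq1/(n\sigma)$ because $R_n^*\geq0$.
We must show that nonzero coordinates are at least $c_1/(n\sigma)$ in size.
It suffices to consider $t=\hat\beta_p\in(0,\sigma]$, negative values being symmetric.
W.h.p., $2\sigma$ is smaller than the absolute value of every nonzero endpoint of the intervals defining $\B$.
The $p$th interval then contains $[0,2\sigma]$.

Let $\phi(x)$ be the value of $R_n$ at $\hb$ with its $p$th coordinate replaced by $x$.
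W.h.p.\ $|\phi''|\leq\sum_iM_2(\y_i)\leq Cn$, and so
\[
\sigma\phi'(t)-Cn\sigma^2\leq\phi(t+\sigma)-\phi(t)\leq R_n^*+C\leq Cn\sigma^2 .
\]
Thus $\phi'(t)\leq Cn\sigma$, and $\phi(t)-\phi(0)\leq t\phi'(t)+Cnt^2\leq Cn\sigma t$.
Setting the $p$th coordinate to zero cannot lower $Q$, so
\[
c\min(\tau_nt,1)\leq G(\tau_nt)\leq\phi(t)-\phi(0)\leq Cn\sigma t .
\]
If $\tau_n\geq C_1n\sigma$ with $C_1>C/c$, the minimum on the left cannot be $\tau_nt$.
It is therefore $1$, and $t\geq c/(Cn\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
By Lemma \ref{lem:gap}, $\|\hb\|_0\geq r$ w.h.p.
We begin with the reverse inequality.

\medskip\noindent\textit{Sparsity under (a).}
Choose $\kappa>\kappa^*$ with $\tau_n\geq n^\kappa$ for large $n$.
By Theorem \ref{thm:lr}, $R_n^*\leq P\log n$ w.h.p.
Since $\kappa>\frac12$, Lemma \ref{lem:gap} shows that w.h.p.\ every nonzero coordinate of $\hb$ has size at least $t_n=c/\sqrt{n\log n}$.
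For large $n$ we have $t_n\leq\delta_n$, so each nonzero coordinate satisfies
\begin{align}
G(\tau_n|\hat\beta_p|)-\log^+\frac{|\hat\beta_p|}{\delta_n}&\geq\log\big(\tau_n\min(|\hat\beta_p|,\delta_n)\big)-C\notag\\
&\geq\Big(\kappa-\frac12-o(1)\Big)\log n .\label{eq:price}
\end{align}
For each $\vb\in\F$, shrink the neighborhood of Theorem \ref{thm:lr} so that $|\beta_p|\geq|b_p|/2$ on it for all $p\in S(\vb)$.
The relative interiors of finitely many of these neighborhoods cover $\F$, and w.h.p.\ their union contains every $\hb$.

Suppose that $\hb$ lies in the neighborhood of $\vb$ and has $j$ nonzero coordinates outside $S(\vb)$.
Each coordinate in $S(\vb)$ contributes at least $\log\tau_n-C$ to Equation \ref{eq:basic}.
Combining this with Equations \ref{eq:price} and \ref{eq:local} and dividing by $\log n$, we obtain
\[
(s(\vb)-r)\,\kappa+j\Big(\kappa-\frac12\Big)\leq\frac{d(\vb)}{2k}+o_p(1).
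\]
Since $\kappa>\kappa(\vb)$ and $\kappa>\frac12$, this fails w.h.p.\ if $s(\vb)>r$, and also if $s(\vb)=r$ and $j\geq1$.
So $\|\hb\|_0=r$ w.h.p.

\medskip\noindent\textit{Sparsity under (b).}
The condition in part 2 of Lemma \ref{lem:gap} holds w.h.p.
If $\|\hb\|_0>r$, then $\hb$ has $r$ coordinates exceeding $c_1$ in size and a further nonzero one.
Equation \ref{eq:basic} then gives
\[
R_n^*\geq G\Big(\frac{c_1\tau_n}{\sqrt{n(1+R_n^*)}}\Big)-C .
\]
The left side is $O_p(1)$, while the right side tends to infinity in probability.
So again $\|\hb\|_0=r$ w.h.p.

\medskip\noindent\textit{Part 1.}
The minimizers lie w.h.p.\ in the compact set $\{\bb\in\B:\|\bb\|_0\leq r\}$, and they approach $\F$.
They therefore approach the intersection of these sets, which is $\F_0$.
The nonzero coordinates of points of $\F_0$ are bounded away from zero.
Hence a vector with $r$ nonzero entries which is close enough to such a point has the same support.

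\medskip\noindent\textit{Part 2.}
By Lemma \ref{lem:pen}, if vectors $\bb$ supported on $S(\vb)$ converge to $\vb\in\F_0$, then
\begin{equation}\label{eq:flat}
\sum_pG(\tau_n|\beta_p|)=r(\log\tau_n+c_\infty)+\sum_{p\in S(\vb)}\log|b_p|+o(1).
\end{equation}
Let $\tilde\bb$ maximize $L$ over the vectors in $\B$ supported on $S(\bb_0)$.
By Equation \ref{eq:ulln}, $\tilde\bb\to\bb_0$.
Applying Equation \ref{eq:flat} to both sides of $Q(\hb)\leq Q(\tilde\bb)$ gives $L(\hb)\geq L(\tilde\bb)-o_p(1)$.
By part 1, $L(\hb)\leq L(\tilde\bb)$ w.h.p.

\medskip\noindent\textit{Part 3.}
By (S), $K$ may be differentiated twice under the expectation.
At a regular $\vb$, its restriction to the coordinates in $S(\vb)$ has an interior minimum with Hessian $I(\vb)$.
Thus the active score has mean zero, and $\vb$ is isolated in $\F_0$.
So $\F_0$ is finite, and $\mathbf Z_j\overset{d}{\to}\mathrm N(\mathbf 0,I_j)$ for each $j$.

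Let $\z$ be a random vector supported on $S_j$ with $\z/\sqrt n\to0$ in probability.
Expand $L$ to second order at $\vb^j$, apply the uniform law to its Hessian, and use Equation \ref{eq:flat}.
With $q_n=-L(\bb_0)+r(\log\tau_n+c_\infty)$, the result is
\[
Q\Big(\vb^j+\frac{\z}{\sqrt n}\Big)=q_n-W_j+\frac12(\z-I_j^{-1}\mathbf Z_j)^\top I_j(\z-I_j^{-1}\mathbf Z_j)+o_p(1+\|\z\|^2).
\]
By part 1 and the finiteness of $\F_0$, this applies with $j=J$ and $\hat\z=\sqrt n(\hb-\vb^J)$.
Comparing with $\z=I_J^{-1}\mathbf Z_J=O_p(1)$ gives $\|\hat\z-I_J^{-1}\mathbf Z_J\|^2=o_p(1+\|\hat\z\|^2)$.
Hence $\hat\z=I_J^{-1}\mathbf Z_J+o_p(1)$, and $Q(\hb)=q_n-W_J+o_p(1)$.
Comparing with $\vb^j+I_j^{-1}\mathbf Z_j/\sqrt n$ for each $j$ gives $W_J\geq W_j-o_p(1)$.
\end{proof}

\section{Extended Proofs for Section 3}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\textit{The model.}
Let $\B=[-2,2]^{r+1}$, and write $\bb=(\mathbf u,\w,v)\in\mathbb{R}^{r-d}\times\mathbb{R}^d\times\mathbb{R}$.
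An observation is a countable family of signs $\y=(y_\alpha)$, with density
\[
f(\y;\bb)=\prod_\alpha\big(1+\theta_\alpha(\bb)y_\alpha\big)
\]
with respect to the law of independent fair signs.
The true density is $f_0=1$.
Let $\varphi(\w)=\exp(-1/\|\w-\mathbf 1\|)$ with $\varphi(\mathbf 1)=0$, which is a $C^\infty$ function.
If $d=0$, put $\varphi=0$.
The functions $\theta_\alpha$ are
\[
\frac{u_p-1}{10}\quad(p\leq r-d),\qquad\frac{v-\varphi(\w)}{10},\qquad\frac{\varphi(\w)^2}{10},
\]
together with the following bumps when $d\geq1$.

The shell $A_j=\{\w:\frac1{j+1}<\|\w-\mathbf 1\|<\frac1j\}$ contains an open ball of radius $\frac{1}{2j(j+1)}$, and on this shell $e^{-j-1}<\varphi<e^{-j}$.
For a small $c$ and all $j$ beyond some $j_0\geq2$, we can therefore place
\[
N_j=\lfloor c\,j^{-2d}e^{jd/k}\rfloor
\]
disjoint closed balls of radius $e^{-j/k}$ in $A_j$.
Fix a $C^\infty$ function $\chi:\mathbb{R}^d\to[0,1]$ supported in the unit ball, with $\chi(\mathbf 0)=1$.
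To the ball in $A_j$ with center $\w_\alpha$ we attach the bump
\[
\theta_\alpha(\bb)=j^{-1}e^{-j}\chi\big(e^{j/k}(\w-\w_\alpha)\big).
\]

At most one bump is nonzero at any $\bb$, and all $|\theta_\alpha|\leq0.3$, so $f$ is a positive density.
For a bump in $A_j$, the $C^k$ norm of $\log(1\pm\theta_\alpha)$ is at most $C/j$.
As the supports are disjoint, the series for $\ell$ converges in $C^k$, uniformly in $\y$.
This gives (S$_k$) with bounded envelopes.
All the $\theta_\alpha$ vanish together only at $\bb_0=(\mathbf 1,\mathbf 1,0)$.
At that point, the scores for $\mathbf u$ are independent and nondegenerate, and those for $\w$ are zero.
This proves 1.

Let $Z_\alpha$ be the sum of the $n$ observed values of $y_\alpha$.
The $Z_\alpha$ are independent, and $R_n(\bb)=\sum_\alpha H(\theta_\alpha(\bb),Z_\alpha)$, where for $|\theta|\leq0.3$,
\begin{equation}\label{eq:H}
H(\theta,Z)=\frac n2\log(1-\theta^2)+Z\operatorname{artanh}\theta\leq-\frac{n\theta^2}{2}+2|Z||\theta|\leq\frac{2Z^2}{n}.
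\end{equation}
By Lemma \ref{lem:gap}, $\hb\to\bb_0$, so w.h.p.\ its first $r$ coordinates lie in $[\frac12,2]$.
It remains to show that $\hat v\neq0$ w.h.p.

\medskip\noindent\textit{The case $d=0$.}
The terms of $Q$ involving $v$ are $-H(v/10,Z)+G(\tau_n|v|)$, for a single sum of signs $Z$.
Since $G(x)\leq Cx$, the point $v=0$ is not a minimizer once $|Z|>10C\tau_n$.
This happens w.h.p.\ by the central limit theorem, because $\tau_n=o(\sqrt n)$.

\medskip\noindent\textit{The case $d\geq1$: little can be gained when $v=0$.}
By Hoeffding's inequality, the probability that some bump, in some shell $A_j$, has $|Z_\alpha|>x\sqrt{nj}$ is at most $\sum_j2N_je^{-x^2j/2}$.
This tends to zero as $x\to\infty$, uniformly in $n$.
So all bumps satisfy $|Z_\alpha|\leq\Xi\sqrt{nj}$ for a single variable $\Xi=O_p(1)$.

A bump in $A_j$ is at most $e\varphi(\w)/j$.
By Equation \ref{eq:H}, it contributes at most $2e\Xi\sqrt n\,\varphi(\w)$ to $R_n$.
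When $v=0$, the function $(v-\varphi)/10$ contributes at most $-n\varphi^2/200+O_p(1)\sqrt n\,\varphi$.
The finitely many remaining functions contribute at most $O_p(1)$.
Therefore
\[
\sup_{\bb:\,v=0}R_n(\bb)\leq O_p(1)+\sup_{x\geq0}\Big[-\frac{x^2}{200}+O_p(1)\,x\Big]=O_p(1).
\]
By Lemma \ref{lem:pen}, a minimizer with $\hat v=0$ must then satisfy
\begin{equation}\label{eq:low}
Q(\hb)\geq Q(\bb_0)-O_p(1).
\end{equation}

\medskip\noindent\textit{The case $d\geq1$: a better point with $v\neq0$.}
Let $\kappa=\limsup_n\log\tau_n/\log n$, and fix $\gamma$ with $(\kappa-\frac12)^+<\gamma<\frac d{2k}$.
Put $\vartheta=\sqrt{2\gamma(\log n)/n}$, and let $j$ be the largest integer with $j^{-1}e^{-j}\geq\vartheta$.
Then $j=(\frac12+o(1))\log n$ and $N_j=n^{d/(2k)+o(1)}$.

A sum $Z$ of $n$ fair signs satisfies $\Prb(Z\geq x\sqrt n)=e^{-(1+o(1))x^2/2}$ when $x\to\infty$ and $x=o(n^{1/6})$ \citep[Chapter VII]{Fel68}.
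Thus $\Prb(Z_\alpha\geq n\vartheta)=n^{-\gamma+o(1)}$.
By independence, w.h.p.\ some bump $\alpha$ in $A_j$ has $Z_\alpha\geq n\vartheta$.
By continuity, there is a point $\w$ in its ball at which the bump equals $\vartheta$.
Set $\tilde\bb=(\mathbf 1,\w,\varphi(\w))$, and note that $\varphi(\w)=n^{-1/2+o(1)}$.

Only two of the functions $\theta_\alpha$ are nonzero at $\tilde\bb$.
The function $\varphi^2/10$ contributes $o_p(1)$ to $R_n$, and the bump contributes at least $\frac n2\log(1-\vartheta^2)+n\vartheta^2$.
Hence
\begin{equation}\label{eq:gain}
R_n(\tilde\bb)\geq\gamma\log n-o_p(1).
\end{equation}
By Lemma \ref{lem:pen}, the penalty at $\tilde\bb$ exceeds that at $\bb_0$ by at most $((\kappa-\frac12)^++o(1))\log n$.
So $Q(\tilde\bb)\leq Q(\bb_0)-c\log n$ w.h.p.
Together with Equation \ref{eq:low}, this rules out $\hat v=0$ and proves 2.

\medskip\noindent\textit{The constant in Theorem \ref{thm:lr}.}
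Keep only the parameter $\w$, the function $\varphi^2/10$ and the bumps.
This model satisfies (S$_k$) with $P=d$, and the argument for Equation \ref{eq:gain} applies to every $\gamma\in(0,\frac{P}{2k})$.
Hence $R_n^*/\log n\to\frac{P}{2k}$ in probability.
\end{proof}

\end{document}
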